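# Minimizers in PDE Models for Deep Neural Networks: Neuron Splitting, Relaxation and a Critical Label Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the learning problem for the integro-differential model of deep residual networks has a minimizer when weights and biases obey only pointwise bounds. The neurons of this model are labelled by a domain in $\mathbb R^d$, whose dimension has been regarded as a free modelling choice. We show that the answer depends on $d$.

For $N$ piecewise analytic training data and a piecewise analytic classifier of finite rank, minimizers exist whenever $d>2N$. This holds for every Lipschitz activation, without convexity or regularization. We construct problems without a minimizer for every $d\le 2N-6$, so the critical dimension is $2N+O(1)$. Minimizers can also fail to exist for the hyperbolic tangent if $N\ge\max(d,2)$. For one training datum the critical dimension is exactly two.

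For arbitrary square integrable data, one additional label variable restores existence and leaves the infimum of the loss unchanged.

## 1. Introduction

When depth and width tend to infinity, a residual network becomes an evolution equation for a function on a set $Y\subset\mathbb R^d$ of neuron labels. Liu and Markowich [13] introduced this model for one training datum. Markowich and Portaro [14] extended it to $N$ data and proposed to confine weights and biases by pointwise bounds. They derived Pontryagin's conditions for optimal controls and a Hamilton-Jacobi-Bellman equation for the value functional.

Whether such optimal controls exist is not settled there. The existence theorem of [14] concerns sets of controls which are compact in $L^1$, and pointwise bounds do not give such a set. Filippov's theorem [7] does not apply either. For $N\ge2$ the admissible velocities of a neuron need not form a convex set, and for every $N$ a minimizing sequence may oscillate in the label.

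Existence results for related models add a source of compactness or enlarge the class of controls. Thorpe and van Gennip [17] penalize derivatives of the parameters in depth. Isobe and Okumura [8] treat regularized networks which are linear in the parameters. For controlled interaction kernels, Miller and Su [15] bound the variation in the label, while Djete [4] obtains relaxed minimizers, and ordinary ones under convexity. Closest to our work, Cavagnari, Lisini, Orrieri and Savaré [2] compare multi-agent problems on a fixed label space with their relaxation to measures on paths. They show that the former may have no minimizer. To our knowledge, no dependence of existence on the dimension of the label space has been observed.

Both [13] and [14] leave $d$ to the modeller. For square integrable data it is indeed irrelevant, since all label domains of equal volume are isomorphic as measure spaces. For piecewise analytic data we prove that there is a critical dimension $d_*(N)$, independent of the number of output classes, from which on minimizers always exist. It satisfies
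$$\max(N,\,2N-6)<d_*(N)\le 2N+1,\qquad d_*(1)=2 .$$
We do not determine $d_*(N)$ exactly for $N\ge2$.

The mechanism is that a network never loses admissible velocities when a neuron is split into copies with the same mean. This is the monotonicity of zonoids in the convex order, see [10]. Oscillations in depth can therefore be traded for a splitting of neurons, and the question becomes whether $Y$ has room for the copies. The data use up $N$ dimensions. We show that the classifier, whatever its rank, uses up at most $N$ more. The proof draws on Brenier's argument for optimal transport maps [1] and on the elimination of randomization by Lyapunov's theorem [5, 6, 12]. In the counterexamples the network performs a tomography of its own neurons. The last step there is the known density criterion for ridge functions, see [11].

Section 2 fixes the setting. Section 3 describes the limits of minimizing sequences and treats the additional label variable. Section 4 contains the existence theorems and Section 5 the counterexamples.

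## 2. Forward Problem, Pointwise Constraints and Learning Problem

Let $F=(f^{(1)},\dots,f^{(N)})^{\mathrm{tr}}$ and $e=(1,\dots,1)^{\mathrm{tr}}$. With $\sigma$ acting componentwise, the forward problem is
$$\partial_tF(y,t)=\sigma\Big(a(y,t)e-\int_Yb(y,z,t)F(z,t)\,dz\Big),\qquad F(\cdot,0)=F_I,\qquad 0<t<T.\tag{2.1}$$
The control set $\mathscr C$ consists of the measurable pairs with $(a(y,t),b(y,z,t))\in A$ a.e. As in [14, Section 5], the classifier $(w,\mu)$ is given, and we minimize over $\mathscr C$ the loss
$$J(a,b)=\frac1{2N}\sum_{j=1}^N\int_U\Big|h\Big(\int_Yw(u,y)f^{(j)}(y,T)\,dy+\mu(u)\Big)-P^{(j)}(u)\Big|^2du .$$

We call a function on $Y$ *piecewise analytic* if it is real analytic on an open subset of full measure. Our assumptions are the following.

- **(A1)** $Y\subset\mathbb R^d$ and $U\subset\mathbb R^l$ are bounded and open, and $\sigma,h$ are Lipschitz on $\mathbb R$. The set $A\subset\mathbb R^2$ is compact and convex with non-empty interior. The functions $F_I,w,\mu,P^{(j)}$ are square integrable.
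- **(A2)** $w(u,y)=\sum_{i=1}^m\chi_i(u)w_i(y)$ with $\chi_1,\dots,\chi_m$ orthonormal in $L^2(U)$. We write $W=(w_1,\dots,w_m)^{\mathrm{tr}}$.
- **(A3)** $F_I$ and $W$ are piecewise analytic.

Problem (2.1) is well posed [14, Theorem 1]. By Gronwall's inequality, $|\partial_tF|$ is bounded uniformly over $\mathscr C$. The loss is a continuous function of the *output*
$$M=\int_YW(y)\otimes F(y,T)\,dy\in\mathbb R^{m\times N}.$$
Without (A2) we use the same formula with $W(y)=w(\cdot,y)\in L^2(U)$.

Let $\mathcal R$ be the bounded set of all outputs. If $\mathcal R$ is compact, then $J$ has a minimizer for all targets. Conversely, suppose that $M^*\in\overline{\mathcal R}\setminus\mathcal R$. Choose $h(\xi)=\xi$, $\mu=0$ and $P^{(j)}=\sum_i\chi_iM^*_{ij}$. Then $J=|M-M^*|^2/(2N)$ has infimum zero and no minimizer.

**Definition 1.** The critical dimension $d_*(N)$ is the least integer such that $\mathcal R$ is compact for every problem with $N$ data which satisfies (A1)–(A3) and $d\ge d_*(N)$.

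## 3. Relaxation and splitting of neurons

In this section and the next we rescale $b$ and $w$ so that $dy$ is a probability measure. We use two standard facts.

- A continuous map between compact metric spaces has a Borel right inverse on its image.
- For every probability kernel $\kappa$ into a Polish space there is a measurable $G$ such that $G(s,\vartheta)$ has law $\kappa(s,\cdot)$ when $\vartheta$ is uniform on $[0,1]$, see [9, Lemma 3.22].

For a square integrable random vector $X$ in $\mathbb R^N$ set
$$K(X)=\{ae-\mathbb E[bX]:\ a\in\mathbb R,\ b\text{ a random variable},\ (a,b)\in A\text{ a.s.}\}.$$
This set is convex and compact. Since $b$ may be replaced by $\mathbb E[b\,|X]$, it depends only on the law of $X$. Moreover, with $d_H$ the Hausdorff distance,
$$d_H(K(X),K(X'))\le C\,\mathbb E|X-X'|,\qquad K(X)\subset K(X')\ \text{ if }\ \mathbb E[X'|X]=X.\tag{3.1}$$
The inclusion holds because $\mathbb E[bX]=\mathbb E[bX']$ whenever $b$ is a function of $X$.

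**Definition 2.** A *random trajectory* is a pair $(y,X)$, where $y$ is uniformly distributed in $Y$ and $X$ is a random path with bounded Lipschitz constant, such that almost surely
$$X_0=F_I(y),\qquad \dot X_t\in\sigma(K(X_t))\quad\text{for a.e. }t.\tag{3.2}$$
Its output is $\mathbb E[W(y)\otimes X_T]$. It is *pure* if $X$ is a function of $y$.

The differential inclusion in (3.2) is a property of the law of $X$ alone.

**Proposition 1.** *The pure trajectories are the solutions of (2.1) with $(a,b)\in\mathscr C$.*

*Proof.* Solutions clearly satisfy (3.2). For the converse, let $\mathscr A$ be the set of $(a,b)\in\mathbb R\times L^2(Y)$ with $(a,b(z))\in A$ a.e. It is compact and metrizable in the weak topology. For a pure trajectory $F$, the map
$$(t,a,b)\mapsto\Big(t,\ \sigma\Big(ae-\int_YbF(\cdot,t)\,dz\Big)\Big)$$
is continuous on $[0,T]\times\mathscr A$. Compose a Borel right inverse with $(y,t)\mapsto(t,\partial_tF(y,t))$. A bounded weakly measurable map into $L^2(Y)$ is given by a jointly measurable kernel, so we obtain a control in $\mathscr C$. ∎

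**Proposition 2.** *Assume (A1). Every sequence in $\mathcal R$ has a subsequence which converges to the output of a random trajectory.*

*Proof.* Write the solutions as $F_I+\gamma_n$. The paths $\gamma_n(y)$ lie in a fixed compact subset of $C([0,T];\mathbb R^N)$, so the laws of $(y,F_I(y),W(y),\gamma_n(y))$ are tight. By Skorokhod's theorem, a subsequence can be realized on one probability space with almost sure convergence. The first three components have a fixed law, so the convergence also holds in $L^2$. We obtain a limit $(y,X)$ with $X_0=F_I(y)$, and the outputs converge to $\mathbb E[W(y)\otimes X_T]$.

By (3.1), the velocity sets converge uniformly in $t$ to $C_t:=\sigma(K(X_t))$, which is continuous in $t$. Hence
$$p\cdot(X_t-X_s)\le\int_s^t\max_{v\in C_r}p\cdot v\,dr\qquad\text{for all }p\in\mathbb R^N,\ s<t .$$
Thus $\dot X_t\in\operatorname{conv}C_t$ for a.e. $t$. By Carathéodory's theorem and a Borel selection,
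$$\dot X_t=\sum_{i=0}^N\lambda_iv_i,\qquad v_i\in C_t,\quad \lambda_i\ge0,\quad\sum_i\lambda_i=1,$$
with $\lambda_i,v_i$ Borel functions of $(t,\dot X_t)$.

Let $\vartheta$ be uniform on $[0,1]$ and independent of $(y,X)$. Put $X'_0=X_0$, and let $\dot X'_t=v_i$ when $\sum_{k<i}\lambda_k\le\vartheta<\sum_{k\le i}\lambda_k$. Then $\mathbb E[X'_t\,|\,y,X]=X_t$, so the output is unchanged. By (3.1),
$$\dot X'_t\in\sigma(K(X_t))\subset\sigma(K(X'_t)).$$
Thus $(y,X')$ is a random trajectory. ∎

**Theorem 1.** *Assume (A1). Extend $F_I$ and $w$ to the label set $Y\times(0,1)$ as constants in the new variable. Then the output set $\mathcal R'$ of the extended problem is compact and equals $\overline{\mathcal R}$. In particular, the extended problem has a minimizer, and the two infima agree.*

*Proof.* Apply Proposition 2 to the extended problem and forget the new variable. This gives a random trajectory over $Y$ with the limiting output. Represent the conditional law of $X$ given $y$ as the law of $G(y,\vartheta)$. Then $G$ is a pure trajectory over $Y\times(0,1)$, so $\mathcal R'$ is compact. Clearly $\mathcal R\subset\mathcal R'$.

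For density, partition the range of $(F_I,W)$ into countably many Borel sets of diameter less than $\delta$. Their preimages in $Y$ and in $Y\times(0,1)$ have equal measures. Hence there is a measure preserving bijection $Y\to Y\times(0,1)$, modulo null sets, which respects these preimages. Transport a control to $Y$ by this map. The data change uniformly by at most $\delta$, so by Gronwall's inequality the output changes by $O(\delta)$. ∎

## 4. Existence of minimizers

We now look for the variable $\vartheta$ inside $Y$. Assumptions (A1)–(A3) hold throughout this section.

**Definition 3.** A *foliation* is a countable measurable partition $\{Y_i\}$ of almost all of $Y$, together with analytic charts $y\mapsto(s,v)\in\mathbb R^{r_i}\times\mathbb R^{d-r_i}$ on open sets $O_i\supset Y_i$. We identify it with the random variable $S(y)=(i,s)$, $y\in Y_i$.

An analytic map has locally constant rank outside a closed null set. By the constant rank theorem, every piecewise analytic map $Y\to\mathbb R^k$ is therefore a function of a foliation with all $r_i\le k$.

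**Proposition 3.** *Let $F_I$ be a function of a foliation $S$ with all $r_i<d$, and let $(y,X)$ be a random trajectory. Then there is a pure trajectory $F$ such that $(S,F)$ has the law of $(S(y),X)$ and the output of $F$ is $\mathbb E\big[\mathbb E[W|S]\otimes X_T\big]$.*

*Proof.* Put $\overline W=(1,W)$. We first halve a measurable set $E\subset Y$ by the argument of [12]. The functions $\varphi$ with
$$0\le\varphi\le 1_E,\qquad\mathbb E[\varphi\overline W|S]=\tfrac12\mathbb E[1_E\overline W|S]$$
form a non-empty, convex, weak-$*$ compact set. Let $\varphi$ be an extreme point, and suppose that $\delta\le\varphi\le1-\delta$ on a set $B$ of positive measure.

Given $S$, the last chart coordinate has no atoms. Its conditional quantiles on $B$ cut $B$ into $m+2$ sets $B_l$ of equal conditional probability. Choose measurably a unit vector $c(S)\in\mathbb R^{m+2}$ with $\sum_lc_l\mathbb E[1_{B_l}\overline W|S]=0$. Then $\varphi\pm\delta\sum_lc_l1_{B_l}$ contradict extremality. So $\varphi$ is an indicator function.

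Repeated halving defines the binary digits of a function $\vartheta:Y\to[0,1]$. It is uniform, independent of $S$, and satisfies $\mathbb E[W|S,\vartheta]=\mathbb E[W|S]$. Represent the conditional law of $X$ given $S$ as that of $F=G(S,\vartheta)$. Since $F_I$ is a function of $S$, this is a pure trajectory. Its output is
$$\mathbb E\big[\mathbb E[W|S,\vartheta]\otimes F_T\big]=\mathbb E\big[\mathbb E[W|S]\otimes X_T\big].\qquad∎$$

If $W$ is a function of $S$, the output is preserved, but this can cost $N+m$ dimensions. The next result removes the dependence on $m$.

**Proposition 4.** *Let $M$ be the output of a random trajectory. Then there are a random trajectory $(y',X')$ and a foliation $\hat S$ with all $r_i\le2N$ such that $F_I$ is a function of $\hat S$ and*
$$M=\mathbb E\big[\mathbb E[W|\hat S](y')\otimes X'_T\big].$$
*On the pieces with $r_i=2N$, the vector $X'_T$ is a function of $\hat S(y')$.*

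*Proof.* Fix a random trajectory $(y,X)$ with output $M$. Call a foliation $S$ *adapted* if the following hold.

- $F_I$ is a function of $S$, and $W$ is analytic on each $O_i$.
- On each $O_i$ there is an analytic field $\Pi(s)$ of orthogonal projections of $\mathbb R^N$, of constant rank at most $2N-r_i$, such that $R:=X_T-\mathbb E[X_T|S]$ lies in the range of $\Pi$ almost surely.

Adapted foliations exist, with $r_i\le N$ and $\Pi=I$.

A *competitor* for $S$ is a pair $(y',X')$ such that $y'$ is uniform and $(S(y'),X')$ has the law of $(S(y),X)$. Competitors are random trajectories. Their outputs form a convex set $\mathcal M(S)$ containing $M$. Choose an adapted $S$ for which $\dim\mathcal M(S)$ is minimal. We claim that $M$ lies in the relative interior of $\mathcal M(S)$.

Otherwise, some linear functional $\langle\Lambda,\cdot\rangle$ is non-constant on $\mathcal M(S)$ and maximal at $M$. Put $\xi=\Pi\Lambda^{\mathrm{tr}}W$, which is analytic on each $O_i$. For a competitor, with $R'=X_T'-\mathbb E[X_T'|S(y')]$,
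$$\big\langle\Lambda,\mathbb E[W(y')\otimes X'_T]\big\rangle=\mathbb E\big[\Lambda^{\mathrm{tr}}W\cdot\mathbb E[X_T|S]\big]+\mathbb E[\xi(y')\cdot R'].\tag{4.1}$$
The first term on the right is the same for all competitors.

*Step 1: monotonicity.* Take $k$ copies $(y_l,X^l)$ of $(y,X)$ which share the value of $S$ and are conditionally independent given it. Let $\pi$ be the cyclic shift on the event
$$\sum_l\xi(y_l)\cdot(R^{l+1}-R^l)>0,\qquad R^{k+1}:=R^1,$$
and the identity otherwise. For an independent uniform index $l$, the pair $(y_l,X^{\pi(l)})$ is a competitor. By maximality in (4.1), the event is null.

Hence, for a.e. value of $S$, the conditional law of $(\xi,R)$ has cyclically monotone support. Rockafellar's theorem [16, Theorem 24.8] gives a convex function $\varphi$ with $R\in\partial\varphi(\xi)$ almost surely under this conditional law. Since $R$ is bounded, $\varphi$ can be taken Lipschitz on $\mathbb R^N$.

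*Step 2: refinement.* Apply the constant rank theorem to $(s,v)\mapsto(s,\xi)$. It gives a finer foliation $S'$ with charts $(s,s',v')$, in which $\xi$ depends only on $(s,s')$ and $D_{s'}\xi$ is injective. The range of $D_{s'}\xi$ lies in that of $\Pi(s)$. Let $\Pi'$ project onto its orthogonal complement there. Then $\Pi'$ is analytic in $(s,s')$, and its rank is smaller than that of $\Pi$ by the number of new coordinates $s'$.

Fix a value of $S$ as in Step 1 and a piece of $S'$. The conditional law of $s'$ is absolutely continuous, and $s'\mapsto\varphi(\xi(s,s'))$ is locally Lipschitz. At its points of differentiability, $R\in\partial\varphi(\xi)$ implies
$$(D_{s'}\xi)^{\mathrm{tr}}R=\nabla_{s'}(\varphi\circ\xi).$$
So the left side has zero conditional variance given $S'$. Consequently $X_T-\mathbb E[X_T|S']=R-\mathbb E[R|S']$ lies in the range of $\Pi'$, and $S'$ is adapted.

Now $\mathcal M(S')\subset\mathcal M(S)$. Since $\xi$ is a function of $S'$, the functional (4.1) is constant on $\mathcal M(S')$. Thus $\dim\mathcal M(S')<\dim\mathcal M(S)$. This contradiction proves the claim.

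*Step 3: the relative interior.* Let $S_k$ be obtained by cutting the pieces of $S$ along the dyadic cubes of side $2^{-k}$, keeping the charts. Let $\mathcal M_k$ be the convex set of matrices
$$\mathbb E\big[\mathbb E[W|S_k](y')\otimes X'_T\big],$$
where $(y',X')$ runs over the competitors for $S$. Such a matrix is the output of the competitor obtained by drawing $y'$ anew, independently of $X'$ given $S_k$. Hence $\mathcal M_k\subset\mathcal M_{k+1}\subset\mathcal M(S)$.

As $\mathbb E[W|S_k]\to W$ in $L^2$, the convex set $\bigcup_k\mathcal M_k$ is dense in $\mathcal M(S)$. It therefore contains the relative interior [16, Theorem 6.3]. So $M\in\mathcal M_k$ for some $k$, and we take $\hat S=S_k$. The last assertion holds because $\Pi=0$ where $r_i=2N$. ∎

**Theorem 2.** *Assume (A1)–(A3) and $d>N+\min(m,N)$. Then $\mathcal R$ is compact, and $J$ has a minimizer in $\mathscr C$.*

*Proof.* By Proposition 2, every $M\in\overline{\mathcal R}$ is the output of a random trajectory. If $d>N+m$, apply Proposition 3 to a foliation of which $(F_I,W)$ is a function. If $d>2N$, apply it to the foliation and trajectory of Proposition 4. In both cases Proposition 1 gives $M\in\mathcal R$. ∎

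For one datum, the order of the real line saves a dimension.

**Theorem 3.** *Assume (A1)–(A3), $N=1$ and $d\ge2$. Then $\mathcal R$ is compact.*

*Proof.* Only $d=2$ remains. Let $M\in\overline{\mathcal R}$, and let $(y,X)$ and $\hat S$ be given by Propositions 2 and 4. On the pieces with $r_i=2$, the value $X_T$ is already a function of $\hat S$. On the union of the other pieces we use the construction in Proposition 3. This gives a function $f_T$ on $Y$ such that $(f_I,f_T)$ has the law of $(X_0,X_T)$ and $\mathbb E[Wf_T]=M$.

The set $\sigma(K(X_t))$ is an interval $[c_-(t),c_+(t)]$. Let $Q_t(x,p)$ be the $p$-quantile of $X_t$ given $X_0=x$. Quantiles are monotone and commute with translations, so the bounds on $X_t-X_s$ imply
$$\int_s^tc_-\le Q_t(x,p)-Q_s(x,p)\le\int_s^tc_+\qquad(s<t).$$

Since $d>1$, the proof of Proposition 3 provides a uniform $\vartheta$ on $Y$ which is independent of $f_I$. Let $p(y)$ be the conditional probability, given that $f_I$ takes the value $f_I(y)$, of the set
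$$\{f_T<f_T(y)\}\cup\{f_T=f_T(y),\ \vartheta\le\vartheta(y)\}.$$
Then $p$ is uniform, independent of $f_I$, and $Q_T(f_I,p)=f_T$ a.e. Set $f(y,t)=Q_t(f_I(y),p(y))$. For each $t$ this function has the law of $X_t$. Hence $f$ is a pure trajectory with output $M$. ∎

## 5. Non-existence of minimizers

Below $Y=(0,1)^d$, and the weights range over $[-\beta,0]$. We write $b=-\beta c$ with $0\le c\le1$ and $d\nu=\beta\,dz$. The forward problem becomes
$$\partial_tF=\sigma\Big(ae+\int_YcF\,d\nu\Big).$$
We put $[f]=f(\cdot,T)-f(\cdot,0)$. To prove that $\mathcal R$ is not closed, it suffices to give affine equations on the output which can be satisfied in the limit but not exactly. Further data can be added freely, since the equations do not involve them.

We shall use the following fact:

(∗) A compactly supported finite signed measure vanishes if it annihilates $(\theta\cdot x)^k$ for all $k\ge0$ and all $\theta$ in a non-empty open set.

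Indeed, these integrals are polynomials in $\theta$, so all moments vanish.

### 5.1. Saturating activations and dimensions up to $2N-6$

Let $\sigma$ be Lipschitz and non-decreasing, with $|\sigma|\le1$ and $\sigma(s)=s$ for $|s|\le\frac34$. Assume that it attains its maximum exactly on $[1,\infty)$. The hard tanh $\max(-1,\min(s,1))$ is an example, and there are $C^\infty$ examples.

**Theorem 4.** *Let $\sigma$ be as above, $A=[-\frac18,0]^2$, $1\le d\le2N-6$ and $T\le1/(8d)$. There are $F_I$ and $w$ satisfying (A1)–(A3) for which $\mathcal R$ is not closed.*

*Proof.* Let $n=\lceil d/2\rceil$. We use $n+3\le N$ data, denoted by $x=(x_1,\dots,x_n)$, $\tau$, $\rho$ and $\psi$. Cut $Y$ into $n+6$ congruent slabs $Y_1,Y_2,Y_3,B_1,\dots,B_n,C,D_1,D_2$, each of $\nu$-measure $\epsilon=1/(8(n+6))$. Put $Y_0=Y_1\cup Y_2\cup Y_3$ and $B=\bigcup_jB_j$. Choose

- an injective affine map $(\xi,v):C\to(3,4)^n\times(2,3)^n$, which is possible because $d\le2n$;
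- an affine surjection $\theta:D_1\to(0,1/n)^n$;
- positive numbers $\omega_1,\dots,\omega_n$, linearly independent over $\mathbb Q$;
- surjections $\zeta_j:B_j\to(1,4)$ such that $\exp(\omega_j\zeta_j)$ is an affine function of $y_1$.

With $e_j$ the unit vectors of $\mathbb R^n$, the initial data are as follows.

| slab | $x$ | $\tau$ | $\rho$ | $\psi$ |
|---|---|---|---|---|
| $Y_1$ | $0$ | $1$ | $0$ | $0$ |
| $Y_2$ | $e_1$ | $-1$ | $0$ | $-1/(2\epsilon)$ |
| $Y_3$ | $0$ | $0$ | $0$ | $1/\epsilon$ |
| $B_j$ | $e_j$ | $-\zeta_j$ | $0$ | $0$ |
| $C$ | $-\xi$ | $-1$ | $-1$ | $0$ |
| $D_1,D_2$ | $0$ | $-1$ | $-1$ | $1$ |

Put $\eta_j=\exp(\omega_jv_j)$ on $C$. The classifier $W$ consists of the indicator functions of $Y_0,B,C,D_1,D_2$ and the functions $v_j1_C$, $\xi_j1_C$, $\eta_j1_C$, $\theta_j1_{D_1}$.

All velocities are bounded by $1$. So for every control, $x_j,\tau,\rho$ are bounded by $5$ and their preactivations by $\frac18+\frac58=\frac34$. These data therefore solve the *linear* equation $\partial_tf=a+\int cf\,d\nu$. We now impose affine equations on the output, one group of slabs at a time.

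*Step 1: $Y_0$ is frozen.* The combination $\lambda=(20n+2)\rho-\tau-5\sum_jx_j$ initially vanishes on $Y_3$ and is at most $-1$ elsewhere. It solves
$$\partial_t\lambda=(15n+1)a+\int c\lambda\,d\nu .$$
Gronwall's inequality for $\int\lambda_+$ gives $\lambda\le0$, so $\lambda$ is non-increasing.

We require $\int_{Y_0}[\lambda]=0$. For $y\in Y_0$ this forces $a=0$ and $c(y,z,t)=0$ for $z\notin Y_3$. Then $x,\tau,\rho$ remain zero on $Y_3$ and are constant in time on $Y_0$. Since $\psi>0$ on $Y_3$, we have $\partial_t\psi\ge0$ on $Y_0$. The requirement $\int_{Y_0}[\psi]=0$ freezes $\psi$ there as well.

*Step 2: $B$ is a clock.* The datum $\tau$ equals $1$ on $Y_1$, vanishes on $Y_3$ and is negative elsewhere. Thus $\partial_t\tau\le\epsilon$. We require $\int_B[\tau]\,d\nu=\epsilon T\nu(B)$. For $y\in B$ this forces $a=0$, $c=1$ on $Y_1$ and $c=0$ outside $Y_1\cup Y_3$. As before, we also require $\int_B[\psi]=0$. Then $\tau=\epsilon t-\zeta_j$ on $B_j$, and the other data are frozen on $B$.

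*Step 3: the motion of $C$.* Fix $y\in C$ and put $v=v(y)$. The function $\tau+v\cdot x$ is positive on $Y_1\cup Y_2$, zero on $Y_3$, and equal to $v_j+\epsilon t-\zeta_j$ on $B_j$. It is negative on $C\cup D_1\cup D_2$, because $(3n+1)T<1$. Therefore
$$\partial_t(\tau+v\cdot x)(y,t)\le\int_{Y_0\cup B}(\tau+v\cdot x)_+\,d\nu,$$
and the right side is known from Steps 1 and 2.

We require equality after integration over $C\times(0,T)$. This forces $a=0$. Outside $Y_3$ it forces $c$ to be the indicator function of the union of $Y_1$, $Y_2$ and the sets $B_j\cap\{\zeta_j<v_j+\epsilon t\}$. Hence $\rho=-1$ on $C$, and
$$\partial_tx_j=\epsilon\delta_{1j}+\nu\big(B_j\cap\{\zeta_j<v_j+\epsilon t\}\big).$$
By the choice of $\zeta_j$, the vector $p_t:=-x(\cdot,t)$ on $C$ has the components
$$p_{t,j}=\xi_j-\phi_j(t)\eta_j+\kappa_jt>2,\qquad\phi_j(t)=\kappa_j'\big(\exp(\epsilon\omega_jt)-1\big),\tag{5.1}$$
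with constants $\kappa_j\in\mathbb R$ and $\kappa_j'>0$. The weights on $Y_3$ remain free. They affect only $\psi$, and they allow precisely the velocities $|\partial_t\psi|\le\frac12$.

*Step 4: $D_1$ tests half-spaces.* Fix $y\in D_1$ and put $\theta=\theta(y)$. The function $\rho-\theta\cdot x$ vanishes on $Y_1\cup Y_3$, equals $\theta\cdot p_t-1$ on $C$, and is negative elsewhere. Since $\sum_j\theta_j<1$,
$$\partial_t(\rho-\theta\cdot x)(y,t)\le\int_C(\theta\cdot p_t-1)_+\,d\nu .$$
We require equality after integration over $D_1\times(0,T)$. The set $\{\theta\cdot p_t=1\}$ is null for a.e. $\theta$. So equality forces $a=0$, and outside $Y_1\cup Y_3$ it forces $c$ to be the indicator function of $H_{\theta,t}=\{z\in C:\theta\cdot p_t(z)>1\}$.

Consequently $\partial_t\psi(y,t)\le\sigma\big(1+\int_{H_{\theta,t}}\psi\,d\nu\big)$. We require $\int_{D_1}[\psi]\,d\nu=\epsilon T\sigma(1)$ and obtain
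$$\int_{H_{\theta,t}}\psi(\cdot,t)\,d\nu\ge0\qquad\text{for a.e. }(\theta,t)\in(0,1/n)^n\times(0,T).\tag{5.2}$$
For $\theta\in\Theta:=(\frac1{2n},\frac1n)^n$ we have $H_{\theta,t}=C$. In particular $\int_C\psi\,d\nu\ge0$.

*Step 5: $D_2$ forces a choice of sign.* Since $|\psi|\le t/2$ on $C$,
$$\int_C\psi_-\,d\nu=\frac12\int_C(|\psi|-\psi)\,d\nu\le\frac{\epsilon t}4 .$$
Outside $Y_2\cup C$ we have $\psi\ge0$. Hence on $D_2$
$$\partial_t\psi\ge-\frac58-\int_C\psi_-\,d\nu\ge-\frac58-\frac{\epsilon t}4 .$$
We require equality of the outer terms after integration over $D_2\times(0,T)$. Then $|\psi|=t/2$ on $C$ and $\int_C\psi\,d\nu=0$. By continuity in time,
$$\psi(z,t)=s(z)\,t/2\ \text{ on }C,\qquad s=\pm1,\qquad\int_Cs\,d\nu=0 .$$
Finally we require $\int_C\xi_j[\psi]=\int_C\eta_j[\psi]=0$ for all $j$.

*The requirements hold in the limit.* Take sign functions $s_k$ on $C$ converging weak-$*$ to zero. Use the following controls, with $a=0$ except on $D_2$.

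- For $y\in Y_0$ let $c=0$, and for $y\in B$ let $c=1_{Y_1}$.
- For $y\in C$ take the weights of Step 3, with $c=(1+s_k(y))/2$ on $Y_3$.
- For $y\in D_1$ let $c$ be the indicator function of $H_{\theta(y),t}\cup Y_3$.
- For $y\in D_2$ let $a=-\frac18$, and let $c$ be the indicator function of $Y_2\cup\{s_k=-1\}$.

Then $\psi=s_kt/2$ on $C$. The requirements of Steps 1–3 and the first one of Step 4 hold exactly. The others hold as $k\to\infty$, by dominated convergence.

*The requirements cannot hold exactly.* Suppose they do. For $\theta\in\Theta$ and $r>0$ put
$$G(r)=\int_{\{\theta\cdot p_t>r\}}s\,d\nu .$$
Then $G(r)=0$ for $r\le1$. By (5.2), applied to $\theta/r$, we have $G(r)\ge0$ for a.e. $(\theta,t,r)$ with $r>1$. On the other hand, (5.1) and Step 5 give
$$\int_0^\infty G(r)\,dr=\int_Cs\,\theta\cdot p_t\,d\nu=0 .$$
So $G=0$ a.e., which means that the image of $s\,d\nu$ under $\theta\cdot p_t$ vanishes. After a translation, and by continuity in $(\theta,t)$,
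$$\int_Cs\,\Big(\theta\cdot\xi-\sum_j\theta_j\phi_j(t)\eta_j\Big)^kd\nu=0\qquad(\theta\in\Theta,\ 0\le t\le T,\ k\ge0).$$

The functions $\phi_j$ are algebraically independent, because distinct monomials in the $\exp(\epsilon\omega_jt)$ are exponentials with distinct rates. The identity therefore persists when the $\phi_j(t)$ are replaced by arbitrary real numbers. By (∗), the image of $s\,d\nu$ under $(\xi,\eta)$ is zero. This map is injective on $C$, so $s=0$ a.e. This contradicts $s=\pm1$. ∎

### 5.2. The hyperbolic tangent, the ReLU and dimensions up to $N$

Both examples rest on one concave problem. In it $e\in\mathbb R^d$, and $g$ is analytic near $0$ with $g'(0)>0>g''(0)$. We choose $\delta>0$ small and then $\epsilon>0$ much smaller.

Let $x^0=-e+2\delta(e_2-e_1)$ if $d\ge2$, and $x^0=-1$ if $d=1$. Let $D_0\subset D$ be the balls about $x^0$ with radii $\delta_0=\delta/(8\sqrt d)$ and $\delta$. Equip $D$ with $d\nu=\epsilon(1+1_{D_0})\,dx$, and let $d\ell$ be the normalized Lebesgue measure on $\mathcal L=[1-\delta,1+\delta]^d$.

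Let $\Gamma$ consist of the measurable $\gamma:D\times[0,5]\to\mathbb R$ which are Lipschitz in $t$, with $\gamma(\cdot,0)=0$ and $0\le\partial_t\gamma\le1$. Set
$$K_t[\gamma]=\Big\{\int_Dc(x)\,(x+\gamma(x,t)e)\,d\nu:\ 0\le c\le1\Big\},$$
$$\Phi(\gamma)=\int_0^5\!\!\int_{\mathcal L}\max_{k\in K_t[\gamma]}\ell\cdot g(k)\,d\ell\,dt-\int_{D_0}q(x)\gamma(x,5)\,d\nu .$$
The sets $K_t[\gamma]$ lie within $O(\epsilon)$ of the origin, where $\ell\cdot g$ is strictly concave.

**Proposition 5.** *There is a bounded, positive, piecewise analytic $q$ on $D_0$ such that $\Phi$ does not attain its supremum on $\Gamma$.*

*Proof.* We choose $q$ so that resting and moving up to a time $s(x)$ are equally profitable, and so that half of each neuron in $D_0$ should do each.

*Step 1: construction of $q$.* For continuous $s:\overline{D_0}\to[2,4]$, extended by $5$ to $D$, put
$$K^s_t=\Big\{\epsilon\int_Dc(x)\,(x+\min(t,s(x))e)\,dx:\ 0\le c\le1\Big\}.$$
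Let $k(\ell,t)$ maximize $\ell\cdot g$ on $K_t^s$, and put $\theta_j(\ell,t)=\ell_jg'(k_j)$. The maximizer is continuous in $(\ell,t)$. It is characterized by the property that it also maximizes the linear function with coefficient vector $\theta$.

For $t\le2$ these objects do not depend on $s$. For $t\ge2$ all the vectors under the integral are positive, so
$$k=\kappa(t):=\epsilon\int_D(x+\min(t,s)e)\,dx .$$
Put $\lambda(t)=\int_{\mathcal L}\theta\cdot e\,d\ell$, which equals $\lambda_0+O(\epsilon)$ with $\lambda_0=d\,g'(0)$. Define
$$B_x(r)=\int_0^5\!\!\int_{\mathcal L}\big(\theta\cdot(x+\min(t,r)e)\big)_+d\ell\,dt .$$
For $r\ge1+3\delta$ we have $B_x'(r)=\int_r^5\lambda$, so $B_x$ is increasing and strictly concave there. For $r\ge2$ we have $B_x(r)-rB_x'(r)=R(r)-G(x)$, where
$$R(r)=\int_2^rt\lambda(t)\,dt,\qquad G(x)=-\int_0^2\!\!\int_{\mathcal L}(\theta\cdot(x+te))_+\,d\ell\,dt-x\cdot\int_2^5g'(\kappa(t))\,dt .$$

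Up to $O(\delta+\epsilon)$, we have $R(r)=\lambda_0(r^2-4)/2$ and $G=5\lambda_0/2$. Thus $R^{-1}\circ G$ takes values near $3$. Since $\kappa$ depends on $s$ with Lipschitz constant $O(\epsilon)$, the map $s\mapsto R^{-1}\circ G$ is a contraction in the supremum norm. Let $s$ be its fixed point, and put $q(x)=\int_{s(x)}^5\lambda\ge\lambda_0/2$. Then, for $x\in D_0$ and $0\le r\le 5$,
$$B_x(r)\le q(x)r,\qquad\text{with equality exactly for }r=0\text{ and }r=s(x).\tag{5.3}$$
On $[1+3\delta,5]$ this is the tangent inequality at $s(x)$. On $[0,1+3\delta]$ it follows from $B_x(r)\le C(r-1+3\delta)_+$.

*Step 2: regularity of $q$.* We have $\theta\cdot x^0/\theta\cdot e=-1+O(\delta^2)$. So for $|t-1|\le2\delta_0$ the hyperplane $\theta^\perp$ passes within $\delta/2$ of the centre of the ball $D+te$. The support point
$$\epsilon\int_{D\cap\{\theta\cdot(x+te)>0\}}(x+te)\,dx$$
is then analytic in $(\theta,t)$, with derivatives $O(\epsilon)$. By the implicit function theorem, $\theta(\ell,t)$ is analytic near $\mathcal L\times[1-2\delta_0,1+2\delta_0]$, with $\partial_t\theta=O(\epsilon)$.

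For $x$ near $\overline{D_0}$, the function $t\mapsto\theta\cdot(x+te)$ has a single zero. This zero is simple, lies inside the above interval, and is therefore analytic in $(\ell,x)$. Hence $G$ is analytic near $\overline{D_0}$, and $e\cdot\nabla G<0$.

By [3], volumes in a globally subanalytic family are polynomials in globally subanalytic functions and their logarithms. Thus $V(r)=|\{x\in D_0:G(x)>r\}|$ is analytic outside a finite set. On $[2,5]$ we have
$$R'=t\,e\cdot g'(\kappa)>0,\qquad\kappa'=\epsilon\big(|D\setminus D_0|+V(R)\big)e .$$
So $R$ and $\kappa$ are analytic outside finitely many times. Therefore $s$ and $q$ are analytic outside finitely many level sets of $G$, which are closed null sets.

*Step 3: the supremum.* For $\gamma\in\Gamma$ and $k'\in K_t[\gamma]$, concavity gives
$$\ell\cdot g(k')\le\ell\cdot g(k)+\theta\cdot(k'-k)\le\ell\cdot g(k)-\theta\cdot k+\int_D(\theta\cdot(x+\gamma e))_+\,d\nu .\tag{5.4}$$
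We integrate over $(\ell,t)$. Then we use $\gamma(x,t)\le\min(t,\gamma(x,5))$, the bound (5.3) on $D_0$, and $B_x(r)\le B_x(5)$ on $D\setminus D_0$. Since $\iint\theta\cdot k\,d\ell\,dt=\epsilon\int_DB_x(s(x))\,dx$, the result is
$$\Phi(\gamma)\le\Phi^*:=\iint\ell\cdot g(k)\,d\ell\,dt-\epsilon\int_{D_0}qs\,dx .$$

For $E\subset D_0$, let $\gamma^E$ vanish on $D_0\setminus E$ and equal $\min(t,s(x))$ elsewhere. If $1_{E_n}$ converges weak-$*$ to $\frac12$ on $D_0$, then every point of $K^s_t$ is a limit of points of $K_t[\gamma^{E_n}]$. Hence $\Phi(\gamma^{E_n})\to\Phi^*$.

Suppose that $\Phi(\gamma)=\Phi^*$. Then $\gamma(x,5)\in\{0,s(x)\}$ on $D_0$, and $\gamma(x,5)=5$ elsewhere. Where $\gamma(x,5)=s(x)$, equality requires $\gamma=\min(t,s(x))$ for $t>1+3\delta$, and hence for all $t$. Thus $\gamma=\gamma^E$ for some $E$.

By strict concavity, equality in (5.4) forces $k'=k$ and $\theta\cdot k=\int_D(\theta\cdot(x+\gamma e))_+\,d\nu$. For $t\le2$ this reads
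$$\int_{D_0}(2\cdot1_E-1)\,(\theta\cdot(x+te))_+\,dx=0 .$$
For each $t$, every $\theta$ in a fixed neighbourhood of $g'(0)e$ occurs. Indeed, take a support point $k$ of $K_t^s$ in the direction $\theta$ and put $\ell_j=\theta_j/g'(k_j)$. Two distributional derivatives in $t$ show that the image of $(2\cdot1_E-1)\,dx$ under $x\mapsto\theta\cdot x$ is zero. By (∗), $1_E=\frac12$ a.e., which is impossible. ∎

**Theorem 5.** *In each of the following cases there are $F_I$ and $w$ satisfying (A1)–(A3) for which $\mathcal R$ is not closed.*

1. *$\sigma=\tanh$, $N\ge\max(d,2)$ and $A=[0,\alpha]\times[-\beta,0]$, with arbitrary $\alpha,\beta,T>0$.*
2. *$\sigma(s)=s_+$, $N=d=1$, $m=2$ and $A=[0,1]\times[-1,0]$, for a suitable $T>0$.*

*Proof.* For small $\epsilon$, similarities of $D_0$ and of $D\setminus D_0$ identify $(D,\nu)$ with a small subset $H\subset Y$ carrying the measure $\beta\,dy$. On $H$ the first $d$ data are the coordinates of $x$.

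(1) Rescale time and states so that $T=5$ and $\sigma=\tanh/\tanh\alpha$. This only changes $\beta$. Put $g=\sigma(\alpha+\cdot)$. Outside $H$, let the first $d$ data be constants so negative that they stay negative. We arrange that $\Delta=f^{(2)}-f^{(1)}$ is initially positive everywhere. For $d\ge2$ this holds on $H$ by the choice of $x^0$. For $d=1$ take $f_I^{(2)}=f_I^{(1)}+1$.

Now $\partial_t\Delta$ is a bounded positive multiple of $\int c\Delta\,d\nu$, so $\Delta$ is positive and non-decreasing. Hence $\int_H[\Delta]=0$ holds exactly when $c(y,\cdot,t)=0$ for a.e. $y\in H$ and $t$. In that case $F=F_I+\gamma e$ on $H$ with $\gamma\in\Gamma$, and every $\gamma\in\Gamma$ occurs.

Take a cube $L\subset Y\setminus H$ and an affine bijection $\ell:L\to\mathcal L$. For the classifier $(1_H,\ q1_{D_0},\ \ell_11_L,\dots,\ell_d1_L)$, the quantity
$$I=\frac1{|L|}\int_L\sum_{j\le d}\ell_j\,[f^{(j)}]\,dy-\int_{D_0}q\,[f^{(1)}]\,d\nu$$
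is an affine function of the output. On $L$, the first $d$ preactivations are bounded componentwise by a point of $\alpha e+K_t[\gamma]$, and all such points are available. So, given $\gamma$, the maximum of $I$ is $\Phi(\gamma)$. By Proposition 5, the equations $\int_H[\Delta]=0$ and $I=\sup\Phi$ hold in the limit but not exactly.

(2) Take $g(s)=-1/(1+s)$. Then $\Phi=-\mathcal T-\mathcal Q$, where
$$\mathcal T(\gamma)=\int_0^5\frac{d\tau}{1+\int_D(x+\gamma(x,\tau))_+\,d\nu},\qquad\mathcal Q(\gamma)=\int_{D_0}q\,\gamma(\cdot,5)\,d\nu .$$
Choose a maximizing sequence along which $\mathcal T$ and $\mathcal Q$ converge, and call the limits $T$ and $Q$. Outside $H$ let $f_I$ be a negative constant, so large in modulus that these neurons stay negative up to time $T+1$.

The admissible velocities fill the interval $[0,1+\int f_+]$. In the variable $\tau(t)=\int_0^t(1+\int f_+)$ they fill $[0,1]$. So each $\gamma\in\Gamma$ is traversed in the time $\mathcal T(\gamma)$, during which the neurons outside $H$ can gain $5$. Stopping at time $T$, or resting until then, we satisfy in the limit the two equations
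$$\int_{Y\setminus H}[f]\,dy=5\,|Y\setminus H|,\qquad\int_{D_0}q\,[f]\,d\nu=Q .$$
If they held exactly, the first would give $\tau(T)\ge5$. The increments on $H$, as functions of $\tau\in[0,5]$, would then define $\gamma\in\Gamma$ with $\mathcal T(\gamma)\le T$ and $\mathcal Q(\gamma)\le Q$. This $\gamma$ would maximize $\Phi$, contrary to Proposition 5. ∎

Theorems 2–5 together give the result announced in the introduction.

**Theorem 6.** *For every $N\ge1$ we have $\max(N,2N-6)<d_*(N)\le2N+1$. Moreover, $d_*(1)=2$.*

**Remark 1.** In Theorem 5(2), the velocities of any finite-width version of the network form a product of intervals. Each such network has a minimizer by Filippov's theorem [7]. Existence is lost only in the width limit.

**Remark 2.** Neither (A2) nor (A3) can be dropped from the existence theorems. A measure isomorphism carries the example of Theorem 5(2) to any dimension, with bounded measurable data.

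For (A2), take $N=1$, $f_I=0$, $\sigma=\tanh$, $A=[-1,1]^2$ and $Y=(0,1)^d$, and let $w$ be the kernel of an injective operator. Let $R'=\sigma(1+R)$ with $R(0)=0$. Every trajectory satisfies $|f|\le R$, and $s(y)R(t)$ is a trajectory for every sign function $s$. So for $0<|E|<1$ the function $R(T)1_E$ is a weak limit of terminal states, and its output lies in $\overline{\mathcal R}$. Reaching it requires maximal speed on $E$ at almost all times. This forces $\|f(\cdot,t)\|_{L^1}=R(t)$ for all $t$, which fails at $t=T$.

For $N\ge2$, the dimensions $\max(N,2N-6)<d\le2N$ remain undecided. There are at most six of them. The existence theorems hold for every admissible $\sigma$ and $A$, whereas the finite-rank counterexamples use weights of one sign. We do not know whether the threshold is lower for a box symmetric about the origin, or whether it is $2N+O(1)$ for the hyperbolic tangent alone.
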